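\documentclass{article}
\usepackage{microtype}
\usepackage[margin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\title{Market Making and Price Impact: Uniqueness among Smooth\\ Symmetric Rules in Own and Aggregate Inventory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Singh's continuous time model, $N\ge3$ identical market makers post affine demand schedules to absorb an exogenous order flow, and the unique linear symmetric equilibrium has Almgren--Chriss price impact. This paper removes linearity from the uniqueness statement. Let the market makers share a quoting rule whose slope and intercept, net of a constant multiple of the fundamental value, are arbitrary $C^\infty$ functions of own and aggregate inventory. If the rule is a Nash equilibrium from every initial state, then it is the linear one. No growth bound on the rule and no regularity of value functions is assumed. A common $C^1$ equilibrium rule that depends on the whole vector of inventories, and satisfies a sign condition at one point, gives the same prices and trades as the linear rule whenever initial inventories are equal. Both results allow general square integrable martingale noise in the flow. Uniqueness fails if quotes may also depend on the current flow rate.
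\end{abstract}

\section{Introduction}
An execution algorithm needs a forecast of how its own orders will move prices. The most widely used forecast is that of Almgren and Chriss \cite{AC01}, in which a trader selling at rate $u_t$ receives the price
\begin{equation*}
p_t=D_t-k_1\int_0^tu_{t'}\,dt'-k_2u_t .
\end{equation*}
The process $D$ is the fundamental value, and the constants $k_1$ and $k_2$ measure permanent and temporary impact.

Singh \cite{Sin21} derives a price of this form from a game among $N$ market makers, each of whom posts an affine demand schedule at every instant. His main result, Theorem 3.5 of \cite{Sin21}, is that the game has exactly one linear symmetric equilibrium. In such an equilibrium the slope of the schedule is a constant, and the intercept is a linear function of the fundamental value, own inventory and aggregate inventory.

This class has five parameters, and every profile in it gives a price that is linear in the flow and its integral, whether or not the profile is an equilibrium. So the theorem determines $k_1$ and $k_2$, but it does not explain why they are constants. One can easily imagine market makers who quote less depth when their books are full, or who skew their quotes more than proportionally as their positions grow. This paper asks whether such behavior can occur in a symmetric equilibrium. Throughout, as in \cite{Sin21}, schedules are affine in the price and the fundamental value enters the intercept with a constant coefficient. For $N\ge3$ there are three findings.

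The first concerns rules that use the same state variables as in \cite{Sin21}. If the slope and intercept are arbitrary $C^\infty$ functions of own and aggregate inventory, the linear rule is still the only symmetric equilibrium. Within this class, constant depth and linear permanent impact are consequences of equilibrium.

The second concerns $C^1$ rules that react to each rival's inventory. We impose one inequality at the state of zero inventories, which for linear rules is Singh's admissibility condition. Every symmetric equilibrium of this kind agrees with the linear one, to first order, wherever inventories are equal. Starting from equal inventories, its prices and trades are exactly those of the linear equilibrium.

The third shows a limit of these results. If the intercept may depend on the current flow rate, then every temporary impact above the competitive level occurs in some equilibrium.

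\subsection{Related Literature}
Three bodies of work are relevant. One studies dynamic trading in demand schedules. Besides \cite{Sin21}, which is the closest paper, and the thesis \cite{Sin21b}, it includes \cite{Vay99}, \cite{SS16}, \cite{DZ17a} and \cite{KOW18}. These papers work with linear equilibria. For multi-period Kyle models with oligopolistic market makers, \cite{KCL26} and \cite{KC26} prove uniqueness without assuming symmetry, again in a linear class. We do not know of an earlier uniqueness theorem that allows nonlinear feedback rules in an infinite horizon demand schedule game.

Another studies nonlinear equilibria in one period. Klemperer and Meyer \cite{KM89} observed that a schedule which is optimal for every realization of the quantity to be cleared must solve a differential equation. Our use of the initial flow rate as a free parameter is a dynamic version of their idea. Du and Zhu \cite{DZ17b} rule out nonlinear ex post equilibria in static double auctions with at least four symmetric traders, or three with private values. Monteiro and Tourky \cite{MT26} prove uniqueness in the one period Kyle model, following a result under an analyticity assumption in \cite{MMT17}. The added difficulty here is that a market maker's marginal value is not given. It depends on her rivals' rules at all future dates.

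The last concerns nonlinear Markov equilibria of linear-quadratic differential games. There can be a continuum of these \cite{TM90,Row07}, so quadratic payoffs alone do not force linear strategies.

\section{The Dynamic Model}
We first recall the game of \cite{Sin21}, with a more general order flow. We then define the strategies under consideration and state the theorem.

\subsection{The Model}
We work on a filtered probability space satisfying the usual conditions, and fix a discount rate $\rho>0$. A process $Z$ is called \emph{square integrable} if $\EE\int_0^\infty e^{-\rho t}Z_t^2dt<\infty$.

There are $N\ge2$ market makers with inventories $X^1_t,\dots,X^N_t$ and aggregate inventory $S_t=\sum_iX^i_t$. Liquidity traders sell to them at the rate $u_t$, where
\begin{equation}\label{flow}
dS_t=u_tdt,\qquad du_t=-(Au_t+BS_t)dt+dM_t .
\end{equation}
Here $A,B\ge0$, and $M$ is a square integrable c\`adl\`ag martingale with $M_0=0$. The eigenvalues of this linear system have nonpositive real parts, so $S$ and $u$ are square integrable. In \cite{Sin21} the flow rate is $\mathcal N_t=-\phi(S_t-\tilde S_t)$, where $\tilde S$ is an Ornstein--Uhlenbeck process with mean reversion $\psi$. This is the case $A=\phi+\psi$, $B=\phi\psi$, with $M$ a multiple of a Brownian motion.

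The fundamental value is $D_t=D_0+\mu t+\sigma_DW_t$, where $W$ is a Brownian motion. At time $t$, market maker $i$ chooses an intercept $\alpha^i_t\in\R$ and a slope $\beta^i_t>0$. The price $p_t$, trading rates $q^i_t$ and inventories then satisfy
\begin{equation}\label{clear}
p_t=\alpha^i_t-\beta^i_tq^i_t\quad\text{for all }i,\qquad \sum_iq^i_t=u_t,\qquad dX^i_t=q^i_tdt .
\end{equation}
With risk aversion $\gamma>0$ and $c:=\gamma\sigma_D^2>0$, her payoff is
\begin{equation}\label{payoff}
\EE\int_0^\infty e^{-\rho t}\Big(-q^i_t(p_t-D_t)+\mu X^i_t-\frac c2(X^i_t)^2\Big)dt .
\end{equation}
We use the abbreviations
\begin{equation*}
n:=N-1,\qquad \nu:=\frac{N-2}{N},\qquad P:=\rho^2+A\rho+B,\qquad \xi^i_t:=X^i_t-\frac{S_t}{N}.
\end{equation*}

\subsection{Equilibrium Concept}
A \emph{feedback profile} specifies every market maker's intercept and slope as $C^1$ functions of the state $(X^1,\dots,X^N,u,D)$. A \emph{deviation} by market maker $i$ is any progressively measurable process $(\alpha^i_t,\beta^i_t)$ with $\beta^i_t>0$. Her rivals keep their feedback functions and evaluate them at the actual state, as in Proposition 4.2 of \cite{Sin21}. The deviation is \emph{admissible} if \eqref{clear} has a solution for all time, with locally integrable trading rates, and her payoff \eqref{payoff} converges absolutely.

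\begin{defn}
A feedback profile is an \textbf{equilibrium} if, from every initial state, \eqref{clear} has a solution for all time, all payoffs converge absolutely, and no market maker gains from an admissible deviation.
\end{defn}

\begin{defn}
A \textbf{rule} consists of a constant $b\in\R$ and $C^1$ functions $\alpha:\R^N\to\R$ and $\beta:\R^N\to(0,\infty)$ that are symmetric in their last $N-1$ arguments. We identify it with the symmetric feedback profile
\begin{equation*}
\alpha^i_t=bD_t+\alpha(X^i_t,X^{-i}_t),\qquad \beta^i_t=\beta(X^i_t,X^{-i}_t),
\end{equation*}
where $X^{-i}$ lists the rivals' inventories. The rule is \textbf{individual} if $\alpha$ and $\beta$ depend only on $X^i$ and $S$. It is \textbf{stable at the origin} if $\partial_1\alpha(0)-\partial_2\alpha(0)<\frac\rho2\beta(0)$.
\end{defn}

The linear symmetric profiles of \cite{Sin21} are the individual rules with $\alpha$ affine and $\beta$ constant. For them, stability at the origin is the admissibility condition in Lemma 4.1 of that paper. In general it holds whenever, at zero inventories, a marginal transfer of shares to a market maker from her rivals does not raise her intercept.

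\subsection{Equilibrium Characterization}
For $N\ge3$ put
\begin{equation*}
\delta:=\sqrt{\rho^2+2(N-2)P},\quad \kappa^*:=\frac{\delta-\rho}{2},\quad \Gamma^*:=\frac c\delta,\quad \Lambda^*:=\frac{\Gamma^*}{\kappa^*},\quad \theta:=\frac{(\rho+A)\delta-B}{P\delta}.
\end{equation*}
The \emph{linear rule} is
\begin{equation}\label{linear}
b=1,\qquad \alpha=\frac\mu\rho-\frac{\theta c}{N}S-n\Gamma^*\Big(X^i-\frac SN\Big),\qquad \beta=n\Lambda^* .
\end{equation}
Its price and trading rates are
\begin{equation}\label{outcome}
p_t=D_t+\frac\mu\rho-\frac{\theta c}{N}S_t-\frac{n\Lambda^*}{N}u_t,\qquad q^i_t=\frac{u_t}{N}-\kappa^*\xi^i_t .
\end{equation}

\begin{thm}\label{main}
Let $\rho,c>0$, $\mu\in\R$ and $A,B\ge0$.
\begin{enumerate}
\item If $N\ge3$, the linear rule is an equilibrium, and it is the only individual rule of class $C^\infty$ that is an equilibrium.
\item If $N\ge3$, consider any rule, individual or not, that is an equilibrium and is stable at the origin. Then $b=1$, and $\alpha,\beta$ have the same values and gradients as in \eqref{linear} at every point with $X^1=\dots=X^N$. In particular, from equal initial inventories the price and trading rates are given by \eqref{outcome}.
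\item If $N=2$, no rule that is stable at the origin is an equilibrium.
\end{enumerate}
\end{thm}

Part 1 contains Theorem 3.5 of \cite{Sin21}, up to a misprint discussed in Section 4.2. For the flow considered there, the existence statement and the rule \eqref{linear} are due to Singh.

\section{Proof of Theorem \ref{main}}
We begin with existence. The following lemma gives a whole family of equilibria, which is used again in Section 4. Its proof is the usual concavity argument for quadratic trading costs, as in \cite{BFHM18}.

\begin{lem}\label{family}
Let $N\ge2$ and $\Lambda>0$. Let $\kappa>0$ solve $\Lambda\kappa(\rho+2\kappa)=c$, put $\Gamma=\Lambda\kappa$, and define
\begin{equation}\label{pstar}
p^*_t=D_t+\frac\mu\rho-\frac{c(\rho+A)-B\Gamma}{NP}S_t-\frac1N\Big(\Lambda+\frac{c+\rho\Gamma}{P}\Big)u_t .
\end{equation}
The feedback profile $\alpha^i_t=p^*_t+\frac{n\Lambda}{N}u_t-n\Gamma\xi^i_t$, $\beta^i_t=n\Lambda$ is an equilibrium with price $p^*$. For $N\ge3$ and $\Lambda=\Lambda^*$ it is the linear rule.
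\end{lem}

\begin{proof}
Market clearing gives $p=p^*$ and $q^i=u/N-\kappa\xi^i$. Thus $\xi^i_t=e^{-\kappa t}\xi^i_0$, and the payoffs converge absolutely. Fix a market maker and drop her index. By \eqref{flow},
\begin{equation*}
\EE_t\int_t^\infty e^{-\rho(t'-t)}S_{t'}dt'=\frac{(\rho+A)S_t+u_t}{P},\qquad
\EE_t\int_t^\infty e^{-\rho(t'-t)}u_{t'}dt'=\frac{\rho u_t-BS_t}{P}.
\end{equation*}
Put $\pi=\mu-cX-\Gamma q$ and $Y=p^*-D+\Lambda q$. These two formulas and the identity $c-\Gamma\kappa=\Gamma(\rho+\kappa)$ give
\begin{equation}\label{Y}
Y_t=\EE_t\int_t^\infty e^{-\rho(t'-t)}\pi_{t'}dt' .
\end{equation}

Suppose an admissible deviation changes her inventory to $X+h$, where $h_0=0$. Averaging the rivals' schedules shows that the price becomes $p^*+\Gamma h+\Lambda\dot h$. Her undiscounted payoff flow changes by
\begin{equation*}
\Delta=\pi h-Y\dot h-\Lambda\dot h^2-\Gamma h\dot h-\frac c2h^2
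\ \le\ \frac{\pi^2}{c}+\frac{Y^2}{2\Lambda}-\frac\Lambda2\dot h^2-\frac c4h^2-\Gamma h\dot h .
\end{equation*}
Integration by parts gives $\int_0^te^{-\rho t'}h\dot h\,dt'\ge0$ for all $t$. Since $e^{-\rho t}\Delta$ is integrable and $\pi,Y$ are square integrable, the inequality shows that $h$ and $\dot h$ are square integrable. Fubini's theorem and \eqref{Y} now give $\EE\int_0^\infty e^{-\rho t}(\pi h-Y\dot h)dt=0$. Hence $\EE\int_0^\infty e^{-\rho t}\Delta\,dt\le0$.

If $\Lambda=\Lambda^*$, then $\kappa=\kappa^*$ and $c+\rho\Gamma=2\kappa(\rho+\kappa)\Lambda=(N-2)P\Lambda$. So $u_t$ cancels from the intercept, which becomes that of \eqref{linear}.
\end{proof}

For the rest of the section, fix a rule that is an equilibrium. We only use states in which the rivals of market maker 1 hold equal inventories:
\begin{equation}\label{states}
X^1=\frac sN+\xi,\qquad X^2=\dots=X^N=\frac sN-\frac\xi n .
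\end{equation}
The inventory equations are locally Lipschitz, so by symmetry the rivals' inventories stay equal. At the state \eqref{states}, let $\alpha^\circ(\xi,s)$ and $\beta^\circ(\xi,s)$ be the values of $\alpha$ and $\beta$ for market maker 1. Let $G(\xi,s)$ and $nK(\xi,s)$ be their values for a rival. If market maker 1 trades at rate $q$, the price is
\begin{equation}\label{residual}
p=bD+G+K(q-u).
\end{equation}
If she follows the rule, then $\dot\xi=q-u/N$ equals $f+\omega u$, where
\begin{equation}\label{fomega}
f:=\frac{\alpha^\circ-G}{\beta^\circ+K},\qquad \omega:=\frac{K}{\beta^\circ+K}-\frac1N .
\end{equation}
Define also $v_0:=G+2Kf$ and $v_1:=K(2\omega-\nu)$.

Her Euler--Lagrange equation has to hold for every initial flow rate. Since it is a polynomial in that rate, it splits into three equations.

\begin{prop}\label{EL}
We have $b=1$, and for all $(\xi,s)\in\R^2$,
\begin{align}
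\partial_\xi\Big(K\omega^2+\frac{n}{N^2}K\Big)+\partial_sv_1&=0,\label{E2}\\
\partial_\xi\Big(2Kf\omega-\frac GN\Big)+\partial_sv_0&=(\rho+A)v_1,\label{E1}\\
\partial_\xi(Kf^2)+\mu-c\Big(\xi+\frac sN\Big)-Bsv_1&=\rho v_0 .\label{E0}
\end{align}
\end{prop}

\begin{proof}
By \eqref{residual}, when $\dot\xi=y$ and $D=d$ her payoff flow is
\begin{equation*}
\ell=-\Big(y+\frac uN\Big)\Big((b-1)d+G+K\Big(y-\frac nNu\Big)\Big)+\mu\Big(\xi+\frac sN\Big)-\frac c2\Big(\xi+\frac sN\Big)^2 .
\end{equation*}
At $y=f+\omega u$ we have $-\ell_y=v$, where $v:=(b-1)d+v_0+v_1u$.

Start from a state \eqref{states}, with any $u_0$ and $D_0$, and let $\xi_t$ be the equilibrium path. Choose $\eta\in C^1_c(0,\infty)$ and $\chi\in C^1_c(\R^2)$ with $\chi(\xi_0,S_0)=1$. Put $h_t=\eta(t)\chi(\xi_t,S_t)$. Market maker 1 can realize the path $\xi_t+\varepsilon h_t$ by posting a schedule of slope one through the required trading rate and the corresponding price \eqref{residual}.

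The processes $h$ and $\dot h$ vanish unless $(t,\xi_t,S_t)$ lies in a fixed compact set, and $|\dot h_t|\le C(1+|u_t|)$. For $|\varepsilon|\le1$, every payoff flow therefore changes by at most $C|\varepsilon|(1+u_t^2+D_t^2)$, and only on a bounded time interval. So the deviation is admissible, and we may differentiate at $\varepsilon=0$ to get
\begin{equation*}
\EE\int_0^\infty e^{-\rho t}(\ell_\xi h-v\dot h)\,dt=0 .
\end{equation*}
The function $v$ is affine in $(u,d)$, and $(\xi_t,S_t)$ is absolutely continuous. Hence the drift of $v$ is
\begin{equation*}
\mathcal Lv=yv_\xi+uv_s-(Au+Bs)v_1+\mu(b-1).
\end{equation*}
Apply the product rule to $e^{-\rho t}vh$. The stochastic integrands are bounded and vanish for large $t$, so
\begin{equation*}
\int_0^\infty e^{-\rho t}\eta(t)\,\EE\big[\chi(\xi_t,S_t)(\ell_\xi+\mathcal Lv-\rho v)\big]dt=0 .
\end{equation*}
The expectation is right continuous in $t$, by Doob's inequality and dominated convergence. As $\eta$ is arbitrary, it vanishes at $t=0$. Thus $\ell_\xi+\mathcal Lv=\rho v$ at every point $(\xi,s,u,d)$.

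Comparing coefficients of $d$ gives $b=1$. Since $\ell_y=-v$, the equation can then be written as
\begin{equation}\label{HJ}
\rho v=\partial_\xi(yv+\ell)+u\,\partial_sv-(Au+Bs)v_1,
\end{equation}
where $y=f+\omega u$ is substituted before differentiating. Finally,
\begin{equation*}
yv+\ell=Ky^2-\frac uNG+\frac{n}{N^2}Ku^2+\mu\Big(\xi+\frac sN\Big)-\frac c2\Big(\xi+\frac sN\Big)^2 .
\end{equation*}
The coefficients of $u^2$, $u$ and $1$ in \eqref{HJ} are \eqref{E2}, \eqref{E1} and \eqref{E0}.
\end{proof}

On the line $\xi=0$ these equations reduce to an ordinary differential equation in $s$, which is singular at $s=0$. The next proposition shows that its only regular solutions are constant.

\begin{prop}\label{diag}
There is a nonzero root $\kappa$ of
\begin{equation}\label{root}
2\kappa(\rho+\kappa)=(N-2)P
\end{equation}
with the following property. Put $\Gamma=c/(\rho+2\kappa)$ and $\Lambda=\Gamma/\kappa$. At every point with equal inventories, $\alpha$ and $\beta$ have the same values and gradients as
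\begin{equation}\label{bar}
\bar\alpha=\frac\mu\rho-\frac{c-(N-2)B\Lambda}{N\rho}S-n\Gamma\Big(X^i-\frac SN\Big),\qquad \bar\beta=n\Lambda .
\end{equation}
Moreover, the rule \eqref{bar} satisfies \eqref{E2}--\eqref{E0} on all of $\R^2$.
\end{prop}

\begin{proof}
At a point with equal inventories, move the inventories in a direction whose components sum to zero. By symmetry, the derivative of market maker $i$'s intercept is $\partial_1\alpha-\partial_2\alpha$ times the $i$th component of the direction, and likewise for her slope. So at $\xi=0$,
\begin{equation}\label{sym}
\alpha^\circ=G,\qquad \beta^\circ=nK,\qquad \alpha^\circ_\xi=-nG_\xi,\qquad \beta^\circ_\xi=-n^2K_\xi .
\end{equation}
Write $\Lambda(s)=K(0,s)>0$ and $\Gamma(s)=G_\xi(0,s)$. From \eqref{fomega} and \eqref{sym} we get, at $\xi=0$,
\begin{equation*}
f=\omega=0,\qquad f_\xi=-\frac\Gamma\Lambda,\qquad \omega_\xi=\frac{nK_\xi}{N\Lambda},\qquad \partial_\xi v_0=-\Gamma,\qquad \partial_\xi v_1=K_\xi .
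\end{equation*}
Hence on this line \eqref{E2}--\eqref{E0} read
\begin{equation}\label{line}
K_\xi=\frac{N(N-2)}{n}\Lambda',\qquad G_s=\frac\Gamma N-\nu(\rho+A)\Lambda,\qquad \rho G=\mu-\frac{cs}{N}+\nu Bs\Lambda .
\end{equation}
Put $z(s)=(N-2)Bs\Lambda'(s)$. Differentiating the third equation and using the second gives
\begin{equation}\label{I}
\rho\Gamma+c=(N-2)P\Lambda+z .
\end{equation}
Next take the difference quotient of \eqref{E0} in $\xi$ at $0$. No second derivatives are needed, because $\partial_\xi(Kf^2)=K_\xi f^2+2Kff_\xi=2\Gamma^2\xi/\Lambda+o(\xi)$. With the first equation in \eqref{line} this gives
\begin{equation}\label{II}
\rho\Gamma+\frac{2\Gamma^2}{\Lambda}=c+\frac Nnz .
\end{equation}

Wherever $z=0$, the ratio $\kappa=\Gamma/\Lambda$ satisfies $\Gamma(\rho+2\kappa)=c$ by \eqref{II}. It is therefore nonzero, and it satisfies \eqref{root} by \eqref{I}. If $N=2$ or $B=0$, this holds for every $s$, so $\Gamma$ and $\Lambda$ are constant by continuity.

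Suppose $N\ge3$ and $B>0$. We still have $z(0)=0$, so $\kappa:=\Gamma(0)/\Lambda(0)$ is one of $(\pm\delta-\rho)/2$. The linearization of \eqref{I} and \eqref{II} at $(\Lambda(0),\Gamma(0),0)$ is
\begin{equation*}
\rho\,d\Gamma-dz=2\kappa(\rho+\kappa)\,d\Lambda,\qquad (\rho+4\kappa)\,d\Gamma-\frac Nn\,dz=2\kappa^2\,d\Lambda .
\end{equation*}
The determinant of the left side is $4\kappa-\rho/n$. It is nonzero and has the sign of $\kappa$, since the positive root is at least $(\sqrt3-1)\rho/2$. By the implicit function theorem, near this point $\Gamma$ and $z$ are smooth functions of $\Lambda$. Writing $z=\Phi(\Lambda)$, we find for either root
\begin{equation*}
\Phi(\Lambda(0))=0,\qquad \Phi'(\Lambda(0))=-\frac{2\kappa\delta^2}{4\kappa-\rho/n}<0 .
\end{equation*}
As long as the continuous triple $(\Lambda,\Gamma,z)$ stays near its value at $s=0$, it follows that
\begin{equation*}
(N-2)B\,s\frac{d}{ds}\big(\Lambda-\Lambda(0)\big)^2=2\big(\Lambda-\Lambda(0)\big)\Phi(\Lambda)\le0 .
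\end{equation*}
So $(\Lambda-\Lambda(0))^2$ cannot increase with $|s|$. The triple therefore never leaves its initial value, and it is constant on $\R$.

In all cases \eqref{line} now gives $K_\xi(0,s)=0$ and the value of $G(0,s)$. By \eqref{sym}, $\alpha$ and $\beta$ agree with \eqref{bar} on the line $\xi=0$, and so do their $\xi$ and $s$ derivatives. By symmetry these two derivatives determine the gradient.

For the rule \eqref{bar}, we have $K=\Lambda$, $f=-\kappa\xi$ and $\omega=0$. Then \eqref{E2} is trivial, \eqref{E1} does not depend on $\xi$, and \eqref{E0} is affine in $\xi$. They hold by \eqref{line} and \eqref{II}.
\end{proof}

\begin{proof}[Proof of parts 2 and 3 of Theorem \ref{main}]
By Proposition \ref{diag}, $\partial_1\alpha(0)-\partial_2\alpha(0)=-\kappa\beta(0)$. Stability at the origin thus means $\kappa>-\rho/2$. For $N=2$ the only nonzero root of \eqref{root} is $-\rho$, which proves part 3. For $N\ge3$ we must have $\kappa=\kappa^*$, and then \eqref{bar} is \eqref{linear}. Equal inventories stay equal under any rule, so part 2 follows.
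\end{proof}

From now on let $N\ge3$, and let the rule be individual and of class $C^\infty$. We do not assume stability, so the constants $\kappa,\Gamma,\Lambda$ of Proposition \ref{diag} may come from either root. We regard $\alpha=\alpha^\circ$, $\beta=\beta^\circ$, $\bar\alpha$ and $\bar\beta$ as functions of $(\xi,s)$. Introduce the operators
\begin{equation*}
\partial:=\partial_\xi,\qquad E:=\xi\partial,\qquad (\tau\varphi)(\xi,s):=\varphi(-\xi/n,s).
\end{equation*}
Because the rule is individual, $G=\tau\alpha$ and $K=\tau\beta/n$. Define $a$ and $e$ by
\begin{equation*}
\beta-\bar\beta=-Ne,\qquad \alpha-\bar\alpha=a+N\kappa\xi e .
\end{equation*}
Our goal is to show that $a=e=0$. The operators $E$ and $\tau$ commute, and we abbreviate
\begin{equation*}
L:=\rho+\kappa(1+E),\qquad T:=\frac2N+\nu\tau,\qquad U:=T-\frac\tau n,\qquad V:=Ta+\frac{N\kappa}{n}\xi\,\tau e .
\end{equation*}
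A $C^\infty$ function on $\R^2$ is called \emph{flat} if it and all its derivatives vanish on $\xi=0$.

\begin{lem}\label{lin}
We have
\begin{align}
U\partial_se&\equiv\tfrac1N\partial\tau e,\label{L2}\\
\partial_sV&\equiv\tfrac1N\partial\tau a+(L+A)Ue-\kappa(1+E)\tau e,\label{L1}\\
LV+BsUe&\equiv\kappa(1+E)\tau a .\label{L0}
\end{align}
Here $\equiv$ means that, on each compact set, the difference of the two sides is bounded by a constant times the sum of the squares of $a,e,\tau a,\tau e$ and their first derivatives. Moreover, $a$ and $e$ are flat.
\end{lem}

\begin{proof}
Both our rule and \eqref{bar} satisfy \eqref{HJ}. That equation is a polynomial in $u$. Its coefficients are smooth functions of $\xi$, $s$, and the values and first derivatives of $\alpha,\beta,G,K$. By Taylor's theorem, it suffices to compute its linearization at \eqref{bar}. We mark first variations with a hat.

Under \eqref{bar} we have $y=-\kappa\xi$ and $q=u/N-\kappa\xi$. Put $w=a+ue$. The definitions of $a$ and $e$ give
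\begin{equation*}
\hat\alpha-q\hat\beta=w,\qquad \hat G+(q-u)\hat K=\tau w,\qquad \hat K=-\frac Nn\tau e .
\end{equation*}
From $\alpha-\beta q=G+K(q-u)$ we get $\hat q=(w-\tau w)/(N\Lambda)$. From $v=G+K(2q-u)$ we then get
\begin{equation*}
\hat v=\tau w+q\hat K+2\Lambda\hat q=Tw-\frac Nnq\,\tau e=V+u\,Ue .
\end{equation*}
Since $\ell_y=-v$, the variation of $yv+\ell$ is $-\kappa\xi\hat v-q\,\tau w$. The linearization of \eqref{HJ} is therefore
\begin{equation*}
L\hat v+\partial(q\,\tau w)-u\,\partial_s\hat v+(Au+Bs)Ue=0 .
\end{equation*}
Its coefficients of $u^2$, $u$ and $1$ give \eqref{L2}--\eqref{L0}.

Suppose $a$ and $e$ are smooth multiples of $\xi^k$ for some $k\ge2$. By Proposition \ref{diag} this holds for $k=2$. The errors in \eqref{L2} and \eqref{L1} are $O(\xi^{2k-2})$, hence $O(\xi^k)$. Every term other than $\partial\tau e$ and $\partial\tau a$ is also $O(\xi^k)$. So these two terms are $O(\xi^k)$, and $a$ and $e$ are smooth multiples of $\xi^{k+1}$. By induction they are flat.
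\end{proof}

For an analytic rule, flatness would already give $a=e=0$. For a smooth rule it does not. Equations \eqref{L2} and \eqref{L1} tie the functions at $\xi$ to their $\xi$ derivatives at $-\xi/n$, and this loss of a derivative obstructs a direct Gronwall estimate. We instead use the fact that there are three equations for two unknowns, and eliminate the unknowns algebraically. Derivatives lost in the elimination fall only on the quadratic errors, where interpolation absorbs them.

\begin{prop}\label{local}
For every compact interval $I$ of positive length, there is $r>0$ such that $a=e=0$ on $[-r,r]\times I$.
\end{prop}

\begin{proof}
Let $\|\cdot\|_r$ be the maximum norm on $[-r,r]\times I$. A \emph{gauge} is a function $g(r)>0$ that is $O(r^k)$ as $r\to0$ for every $k$. A flat function $\varphi$ is \emph{$g$-small} if $\|\varphi\|_r=O(g(r)^{1-\varepsilon})$ as $r\to0$ for every $\varepsilon>0$. By Lemma \ref{small} in the appendix, the $g$-small functions form a vector space. This space is preserved by $\partial$, $\partial_s$, $\tau$, multiplication by $\xi$ and $s$, and every rational function of $E$.

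Suppose the proposition fails. Then $m(r):=\|a\|_r+\|e\|_r$ is a gauge, and \eqref{L2}--\eqref{L0} hold modulo $m^2$-small functions. We will show that $a$ and $e$ are themselves $m^2$-small. This gives $m=O(m^{3/2})$, which is impossible because $m>0$ and $m(r)\to0$.

\medskip
\emph{Step 1: $\tau^{-1}$ preserves the $m^2$-small functions.}
Let $g(r)=m(r/n)+m(r)^2$. The functions $\tau a$ and $\tau e$ are $g$-small. So, modulo $g$-small functions, \eqref{L2}--\eqref{L0} become
\begin{equation*}
\partial_se=0,\qquad \partial_sa=(L+A)e,\qquad La+Bse=0 .
\end{equation*}
Applying $\partial_s$ to the last equation gives $(L^2+AL+B)e=0$. The operator here is a nonzero polynomial in $E$, so $e$ is $g$-small. By the last equation, so is $a$.

Thus $m=O(g^{1-\varepsilon})$. For $\varepsilon<1/2$ the term $m(r)^{2-2\varepsilon}$ can be absorbed in the left side, leaving
\begin{equation*}
m(r)=O\big(m(r/n)^{1-\varepsilon}\big).
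\end{equation*}
Since $\|\tau^{-1}\varphi\|_{r/n}=\|\varphi\|_r$, the claim follows.

\medskip
Let $\mathcal M$ be the space of flat functions modulo the $m^2$-small ones. By Step 1 it is a module over the commutative domain $\mathcal R=\R(E)[\tau,\tau^{-1}]$, and \eqref{L2}--\eqref{L0} are equalities in $\mathcal M$. The operators $s$ and $\partial_s$ commute with $\mathcal R$, $\xi$ and $\partial$. For $\Xi\in\mathcal R$ put
\begin{equation*}
\Xi^+=\Xi(E+1,-\tau/n),\qquad \Xi^-=\Xi(E-1,-n\tau).
\end{equation*}
These are mutually inverse automorphisms of $\mathcal R$, and as operators
\begin{equation}\label{comm}
\partial\,\Xi=\Xi^+\partial,\qquad \Xi\,\xi=\xi\,\Xi^+,\qquad \xi\,\partial=E,\qquad \partial\,\xi=E+1 .
\end{equation}
In particular, $\partial$ is injective on $\mathcal M$.

\medskip
\emph{Step 2: some nonzero element of $\mathcal R$ annihilates $e$.}
It is equivalent to show that $e=0$ in the localization $\mathcal M\otimes_{\mathcal R}\R(E,\tau)$, in which we may divide by any nonzero element of $\mathcal R$. The operators $s$ and $\partial_s$ extend to this space linearly, and $\xi$ and $\partial$ extend by \eqref{comm}. We work there for this step. The symbols $R_1,R_2,R_3$ denote elements of $\R(E,\tau)$ that are regular and equal to zero at $\tau=0$.

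Since $\partial\tau=-\frac1n\tau\partial$, equation \eqref{L2} says that
\begin{equation}\label{lambda}
\partial_se=\lambda\,\partial e,\qquad \lambda:=-\frac{\tau}{nNU}.
\end{equation}
Put $H=U/\big(LT-\kappa(1+E)\tau\big)$, which equals $1/L$ at $\tau=0$. Solving \eqref{L0} for $a$ gives
\begin{equation*}
a=-BsHe+\xi R_1e,\qquad V=-BsTHe+\xi R_2e .
\end{equation*}
By \eqref{L2}, \eqref{comm} and \eqref{lambda},
\begin{equation*}
\partial_s(\xi R_2e)=E(R_2\lambda)^-e,\qquad \partial\tau(\xi R_1e)=-\tfrac1n(1+E)\tau R_1e,\qquad \tfrac1N\partial\tau He=H^+U\partial_se .
\end{equation*}
Substituting all of this in \eqref{L1} yields
\begin{equation*}
\big((L+A)U+BTH+R_3\big)e+B\,(TH-H^+U)\,s\,\partial_se=0 .
\end{equation*}
The coefficient of $e$ equals $\frac2N(L+A+B/L)\ne0$ at $\tau=0$. Dividing by it, and using $L^+=L+\kappa$, we obtain $Z\in\R(E,\tau)$ with
\begin{equation}\label{Z}
e=Zs\,\partial_se,\qquad Z\big|_{\tau=0}=-\frac{B\kappa}{(L+\kappa)(L^2+AL+B)} .
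\end{equation}
If $B=0$, then $Z=0$ and $e=0$.

Let $B>0$. Applying $\lambda\partial$ to \eqref{Z} and using \eqref{lambda} gives $\partial_se=Z^+s\,\partial_s^2e$. Applying $\partial_s$ instead gives $\partial_se=Z\partial_se+Zs\,\partial_s^2e$. Eliminating $s\,\partial_s^2e$, we find
\begin{equation*}
\Big(\frac1Z-\frac1{Z^+}-1\Big)\partial_se=0 .
\end{equation*}
At $\tau=0$, the element $1/Z$ is a polynomial of degree three in $E$, because $\kappa\ne0$. So at $\tau=0$ the bracket is a polynomial of degree two, and in particular the bracket is nonzero. Hence $\partial_se=0$, and $e=0$ by \eqref{Z}.

\medskip
\emph{Step 3: $a=e=0$ in $\mathcal M$.}
We first note that a nonzero ideal of $\mathcal R$ which is closed under $\Xi\mapsto\Xi^-$ contains $1$. The argument is the standard one for simplicity of skew Laurent rings. Take a nonzero element of the ideal with the fewest powers of $\tau$, and multiply by a unit to write it as $\Xi=1+\sum_{j\ge1}c_j(E)\tau^j$. Then $\Xi-\Xi^-$ lies in the ideal and has fewer terms, so it is zero. Thus $c_j(E)=(-n)^jc_j(E-1)$ for each $j$. A nonzero rational function has $c_j(E)/c_j(E-1)\to1$ as $E\to\infty$. Since $n\ge2$, every $c_j$ vanishes, and $\Xi=1$.

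Now suppose $\Xi e=0$ in $\mathcal M$. Applying $\Xi$ to \eqref{L2} gives $0=\Xi\,\partial\tau e=\partial\tau\,\Xi^-e$, so $\Xi^-e=0$. The annihilator of $e$ is therefore closed under $\Xi\mapsto\Xi^-$. It is nonzero by Step 2, so $e=0$ in $\mathcal M$.

Equations \eqref{L0} and \eqref{L1} now read $\big(LT-\kappa(1+E)\tau\big)a=0$ and $T\partial_sa=\frac1N\partial\tau a$. By the first, the annihilator of $a$ is nonzero. By the second, it is closed under $\Xi\mapsto\Xi^-$, exactly as for $e$. Hence $a=0$ in $\mathcal M$. So $a$ and $e$ are $m^2$-small, which is the required contradiction.
\end{proof}

The last lemma spreads the conclusion away from the line $\xi=0$. It uses the fact that each rival is $n$ times closer to the average inventory than market maker 1 is.

\begin{lem}\label{spread}
Let $I$ be an interval of positive length and let $r>0$. If $a=e=0$ on $[-r,r]\times I$, then $a=e=0$ on $[-nr,nr]\times I$.
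\end{lem}

\begin{proof}
On the larger rectangle, $G=\tau\bar\alpha$ and $K=\Lambda$. Put $F=f+\kappa\xi$. Subtracting from \eqref{E2}--\eqref{E0} the same equations for \eqref{bar} gives
\begin{equation*}
\omega_s=-\omega\omega_\xi,\qquad (f\omega)_\xi+F_s=(\rho+A)\omega,\qquad fF_\xi=(\rho+\kappa)F+Bs\omega .
\end{equation*}
Differentiate the third equation in $s$ and use the first. Together with the last two equations, this gives
\begin{align*}
f\,\partial_\xi F&=(\rho+\kappa)F+Bs\,\omega,\\
f\,\partial_\xi\omega&=(\rho+A-f_\xi)\,\omega-F_s,\\
f\,\partial_\xi F_s&=(\rho+\kappa-F_\xi)F_s+B(1-s\omega_\xi)\,\omega .
\end{align*}
Fix $s\in I$, and regard $f,f_\xi,F_\xi,\omega_\xi$ as given continuous coefficients. Wherever $f\ne0$, this is a homogeneous linear ordinary differential equation for $(F,\omega,F_s)$.

The set of $\xi\in(0,nr]$ at which this vector vanishes is closed in $(0,nr]$ and contains $(0,r]$. At any of its points $f=-\kappa\xi\ne0$, so the set is also open. It is therefore all of $(0,nr]$. The same holds for negative $\xi$. Thus $f=-\kappa\xi$ and $\omega=0$ on the larger rectangle, and \eqref{fomega} gives $\beta=\bar\beta$ and $\alpha=\bar\alpha$ there.
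\end{proof}

\begin{proof}[Proof of part 1 of Theorem \ref{main}]
The linear rule is an equilibrium by Lemma \ref{family}. Conversely, take an individual $C^\infty$ equilibrium rule. By Proposition \ref{local} and repeated use of Lemma \ref{spread}, it equals \eqref{bar} on $\R\times I$ for every $I$, and hence everywhere.

It remains to exclude the root $\kappa=-(\delta+\rho)/2$. Under \eqref{bar} we have $\xi^i_t=e^{-\kappa t}\xi^i_0$ and $q^i=u/N-\kappa\xi^i$, and $p-D$ is an affine function of $(S,u)$. So the payoff flow is at most $-\frac c4(\xi^i_t)^2+C(1+S_t^2+u_t^2)$. For the negative root $-2\kappa>\rho$, and \eqref{payoff} diverges whenever $\xi^i_0\ne0$. Hence $\kappa=\kappa^*$, and the rule is \eqref{linear}.
\end{proof}

\section{Equilibrium Analysis}

\subsection{Price Analysis}
Call the coefficient of $-u_t$ in the price the \emph{temporary impact}. In \eqref{outcome} it equals
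\begin{equation*}
\frac{n\Lambda^*}{N}=\frac cN\,\frac{N-1}{N-2}\,\frac{\rho}{P}\Big(\frac1\delta+\frac1\rho\Big),
\end{equation*}
which is Singh's formula when $P=(\rho+\phi)(\rho+\psi)$. Under a general rule the temporary impact is $(\sum_i1/\beta^i_t)^{-1}$, and it could move with inventories. Theorem \ref{main} shows that in an individual $C^\infty$ equilibrium it does not. Depth is the same whether the market makers are flat or heavily loaded.

A rule does not look at the current flow rate, so one schedule has to be optimal for all its values. This is what split the first order condition into three equations. The restriction cannot be dropped. Recall from Proposition 5.4 of \cite{Sin21} that the competitive level of temporary impact, at aggregate risk aversion $\gamma/N$, is $c/(NP)$.

\begin{prop}
Let $N\ge2$. Every number larger than $c/(NP)$ is the temporary impact of a symmetric equilibrium in which slopes are constant and intercepts are affine in $(D_t,X^i_t,S_t,u_t)$.
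\end{prop}

\begin{proof}
In Lemma \ref{family}, $\Gamma$ is the positive solution of $\rho\Gamma+2\Gamma^2/\Lambda=c$. It is continuous and increasing in $\Lambda$, and tends to $0$ as $\Lambda\to0$. So the temporary impact in \eqref{pstar} increases continuously from $c/(NP)$ to $\infty$.
\end{proof}

This is a dynamic counterpart of the multiplicity in share auctions with known supply, see \cite{Wil79} and Theorem 2.1 of \cite{Sin21}.

\subsection{Inventory Analysis}
Under the linear rule, $\xi^i_t=e^{-\kappa^*t}\xi^i_0$. For Singh's flow,
\begin{equation*}
\kappa^*=\frac{\delta-\rho}{2}=\frac{(N-2)(\rho+\phi)(\rho+\psi)}{\rho+\delta}.
\end{equation*}
The statement of Theorem 3.5 in \cite{Sin21} has $\rho$ in place of the factor $\rho+\phi$. This appears to be a misprint, since the coefficients found in its proof give the value above.

The same speed governs small imbalances in every equilibrium covered by part 2 of Theorem \ref{main}. Agreement of values and gradients with \eqref{linear} gives
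\begin{equation*}
q^i=\frac uN-\kappa^*\xi^i+o\Big(\max_j|\xi^j|\Big),
\end{equation*}
uniformly for $(S,u)$ in compact sets. So, to first order, conditioning on each rival's position does not change how fast the market makers share risk.

\section{Conclusion}
For $N\ge3$, linearity can be removed from the hypotheses of Singh's uniqueness theorem. A common smooth quoting rule in own and aggregate inventory is an equilibrium only if it is the linear rule, so in this class Almgren--Chriss impact is the only equilibrium outcome. The proof uses symmetry and the affine form of the schedules throughout. It does not address asymmetric profiles, schedules that are nonlinear in the price, or nonlinear dependence on the fundamental value. For rules that track each rival separately, uniqueness away from equal inventories also remains open.

\section{Appendix: A Lemma on Flat Functions}
We keep the notation of Proposition \ref{local}. The estimate for derivatives below is a form of the classical Landau--Kolmogorov interpolation inequality.

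\begin{lem}\label{small}
Every nonzero polynomial in $E$ is a bijection of the space of flat functions. For any gauge $g$, the $g$-small functions form a vector space that is preserved by $\partial$, $\partial_s$, $\tau$, multiplication by $\xi$ and $s$, and every rational function of $E$.
\end{lem}

\begin{proof}
The claims about sums, $\tau$, $\xi$ and $s$ are immediate.

Let $\varphi$ be $g$-small. Restrict it to a horizontal or vertical segment of length $h\le1$ in $[-1,1]\times I$. On this segment it differs from its Taylor polynomial of degree $k$ by $O(h^{k+1})$, and the derivatives of the two differ by $O(h^k)$. All norms on the polynomials of degree at most $k$ are equivalent. After rescaling, this gives
\begin{equation*}
\max|\varphi'|\le C\big(h^{-1}\max|\varphi|+h^k\big)
\end{equation*}
on the segment, where $C$ depends only on $k$, $\varphi$ and $I$.

Fix $\varepsilon>0$, and take $h=g(r)^\varepsilon$ and $k\ge1/\varepsilon$. Since $g$ is a gauge, $h\le\min(r,|I|)$ for small $r$. Every point of $[-r,r]\times I$ then lies on a horizontal and on a vertical segment of length $h$ inside this rectangle. Hence $\|\partial\varphi\|_r+\|\partial_s\varphi\|_r=O(g(r)^{1-2\varepsilon})$. So both derivatives are $g$-small, and so is $E\varphi$.

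To invert a polynomial in $E$, allow complex valued functions and factor the polynomial into terms $E-\zeta$. A solution of $E\varphi=\zeta\varphi$ is a multiple of $|\xi|^\zeta$ on each horizontal half line, so it is flat only if it is zero. For flat $\varphi$, put
\begin{equation*}
\tilde\varphi(\xi,s)=\int_0^1t^{-\zeta-1}\varphi(t\xi,s)\,dt .
\end{equation*}
Differentiation under the integral shows that $\tilde\varphi$ is smooth and flat. Integration by parts gives $(E-\zeta)\tilde\varphi=\varphi$. Thus $E-\zeta$ is a bijection.

Finally, for $|\xi|\le r\le1$ and $s\in I$, Taylor's theorem gives $|\varphi(t\xi,s)|\le t^k\|\partial^k\varphi\|_r$. Taking $k>\operatorname{Re}\zeta$, we obtain $\|\tilde\varphi\|_r\le C\|\partial^k\varphi\|_r$. So $\tilde\varphi$ is $g$-small whenever $\varphi$ is.
\end{proof}

\end{document}
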